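# When the Decision Boundary Determines the Groups and Components of an Additive Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Group additive classifiers are interpreted through their variable groups and component functions. Their guarantees, however, concern only the sign of the score. We show when the sign determines the rest. For an analytic score that changes sign, with independent uniform inputs and unknown disjoint groups of size at most $r$, the decision boundary identifies the groups once $2r+1$ variables are active. For $r\ge2$ this fails with $2r$ variables. Next, consider a score with many small independent groups, bounded bias and a Cramér-type condition. We prove that its disagreement with any measurable competitor of bounded interaction degree is equivalent to the truncated $L^1$ distance between the two scores, up to scale. The constants do not depend on the dimension or the number of groups. Finally, for sufficiently smooth sparse scores with many groups and uniform inputs, we obtain the minimax rates of score estimation and classification under Tsybakov noise when the groups are unknown.

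## 1 Introduction

An additive classifier predicts with the sign of a sum of low-dimensional functions. It is considered interpretable because one can inspect which variables act together and what each group contributes. The sparse additive machine [17] uses one function per variable. The group sparse additive machine (GroupSAM) of Chen, Wang, Deng and Huang [6] uses one per prescribed group, and comes with a bound on the excess misclassification error.

Such a bound does not by itself justify the interpretation. Multiplying a score by any positive function changes none of its predictions, so two equally accurate classifiers might have different components and even different groups. The groups are also rarely known in advance. This paper asks when accuracy forces the correct interpretation. There are two contributions.

- **Identifiability and stability.** For analytic scores, we find the sharp number $2r+1$ of active variables that makes unknown groups identifiable (Theorem 1). For scores with many small independent groups, enough of them continuous, we prove a dimension-free two-sided comparison between classifier disagreement and score error (Theorem 2). The competing score need not be continuous, bounded or integrable, so both results apply regardless of how it was trained.
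- **Minimax rates.** For smooth sparse scores with many unknown groups and uniform inputs, we give upper and lower bounds that match up to constants in sample size, sparsity and dimension (Theorem 3). The estimator also recovers the groups when their interactions are strong enough.

The closest earlier work is in measurement theory. A complete ordering of a product space determines its additive representation under classical axioms [13], and Gorman [8] described how overlapping separable groups combine. These results use all level sets of the score, as does regression with an unknown link [10]. Bouyssou and Marchant [5] study additive representations of an exact partition into ordered categories, with the attributes given. The idea that a boundary can determine the components for known groups belongs to that line of work. Unknown groups have been learned from real responses by Pan and Zhu [14], and from function values by Bogdanov and Wang [4].

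Our setting differs in three respects. *1) Information.* Only one level set is used, and the noise may vary with every input. *2) Groups.* The two scores may use different partitions. *3) Error.* Their signs may disagree on an arbitrary set of small probability.

Table 1: Results on additive structure.

| | Information | Groups | Guarantee |
|---|---|---|---|
| [5] | exact categories | given | exact representation |
| [4, 14] | real values | unknown | partition |
| GroupSAM [6] | labels | given | excess risk |
| This paper | labels | unknown | groups, components, minimax rates |

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples that delimit them, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Group additive classifiers with unknown groups

Let $(X,Y)\sim\rho$, with $X=(X_1,\dots,X_p)$ and $Y\in\{-1,1\}$. Put $\operatorname{sgn}t=1$ for $t\ge0$ and $-1$ otherwise, and let $\mathcal R(g)=\Pr\{Y\ne\operatorname{sgn}g(X)\}$. Suppose that $\operatorname{sgn}f$ is the Bayes rule. The Tsybakov condition [16] with exponent $q\in(0,\infty)$ is

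$$\Pr\{|E[Y|X]|\le t\}\le c_qt^q\quad\text{for all }t>0.\tag{1}$$

If the signs of $f$ and $g$ differ with probability $\pi$, the excess risk is at least $t(\pi-c_qt^q)$ for every $t$. Hence

$$\mathcal R(g)-\mathcal R(f)\ge c\,\pi^{(q+1)/q}.\tag{2}$$

Expectations over $X$ below use a law $\mu$, which equals $\rho_X$ except in Corollary 1. Let $\phi(t)=\min\{1,|t|\}$ and $\|h\|_\phi=E\phi(h)$. This functional satisfies the triangle inequality, and $\|ah\|_\phi\le\max\{1,|a|\}\|h\|_\phi$.

**Definition 1** *The disagreement and the score error are*

$$D(f,g)=\mu\{\operatorname{sgn}f\ne\operatorname{sgn}g\},\qquad S(f,g)=\inf_{\lambda>0}\|\lambda g-f\|_\phi .$$

For a partition $Q$ of $\{1,\dots,p\}$, a function is *$Q$-additive* if it equals $\sum_{B\in Q}g_B(x_B)$ with measurable real components. Let $\mathcal A_r$ be the set of functions that are additive over some partition with blocks of size at most $r$.

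Given a partition $P$ into groups, $g$ has *interaction degree at most $b$* if it is a finite sum of measurable terms and each group shares a term with at most $b$ other groups. A $P$-additive function has degree $0$. If the groups of $P$ have size at most $r$, every $g\in\mathcal A_r$ has degree at most $r(r-1)$.

Let $X'$ be an independent copy of $X$. Write $\Delta_Th=h(X)-h(X'_T,X_{T^c})$, and write $\Delta_i\Delta_jh$ for the mixed difference. For independent coordinates define

$$J_{ii}(h)=\|\Delta_ih\|_\phi,\qquad J_{ij}(h)=\|\Delta_i\Delta_jh\|_\phi\quad(i\ne j).$$

These measure relevance and interaction, as in [4], and each is at most $4\|h\|_\phi$.

The score error also controls individual components. If $f$ and $g$ share a block $A$ that is independent of the other variables, applying $\Delta_A$ shows that $\lambda g_A-f_A$ is within $2\|\lambda g-f\|_\phi$ of a constant.

## 3 Identifiability and error bounds

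Each theorem uses one of the following settings.

**Assumption A.** The coordinates of $X$ are independent. The score $f\in\mathcal A_r$ depends on exactly the variables in a set $I$, and these are uniform on $[0,1]$. It is real analytic on a neighborhood of $[0,1]^I$ and takes both strictly positive and strictly negative values on this cube.

The true groups are then the connected components of the graph on $I$ with edges $\{ij:\partial_i\partial_jf\not\equiv0\}$. Thus $f$ is $Q$-additive exactly when $Q$ splits none of them.

**Assumption B.** A partition $P$ divides $X$ into independent groups $X^{(1)},\dots,X^{(d)}$, and

$$f=\theta+\sum_jf_j(X^{(j)}),\quad |\theta|\le M,\quad Ef_j=0,\quad |f_j|\le\tau,\quad\sum_j\sigma_j^2=1,$$

where $\sigma_j^2=Ef_j^2$. For some $\gamma>0$, at least half of the variance comes from *regular* groups, meaning groups with

$$|Ee^{itf_j}|\le(1+\sigma_j^2t^2)^{-\gamma}\quad\text{for all }t\in\mathbb R.\tag{3}$$

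The size of a group and the dependence within it are unrestricted, and the remaining groups may be categorical. A uniformly distributed component satisfies (3) with $\gamma=1/2$, because $|\sin x/x|\le(1+x^2/3)^{-1/2}$.

**Assumption C.** $X$ is uniform on $[0,1]^p$ and (1) holds. The Bayes rule is the sign of $f=\theta+\sum_{j=1}^kf_j(x_{A_j})$, where the unknown sets $A_j$ are disjoint and have size at most $r$. The components have Hölder norms $\|\sqrt k f_j\|_{C^s}\le L$ with $s>r$. Assumption B holds with $M=1$ and $\tau=L/\sqrt k$, the unused variables being singleton groups.

**Theorem 1** *Let Assumption A hold with $|I|\ge2r+1$. The constants below depend only on $r$ and on $f$ as a function on $[0,1]^I$.*

*(i) There is $\varepsilon_0>0$ with the following property. If $Q$ has blocks of size at most $r$ and some $Q$-additive $g$ satisfies $D(f,g)\le\varepsilon_0$, then $Q$ splits no true group.*

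*(ii) Suppose also that no $r$ variables decide the label: after any $r$ active variables are fixed in $[0,1]$, $f$ still takes both strict signs. Then*

$$S(f,g)\le C\,D(f,g)\quad\text{for all }g\in\mathcal A_r .$$

*For every $r\ge2$, statement (i) becomes false if $2r+1$ is replaced by $2r$.*

**Theorem 2** *There are $\tau_0=\tau_0(b,M,\gamma)>0$ and $C=C(b,M)$ such that, under Assumption B with $\tau\le\tau_0$, every $g$ of interaction degree at most $b$ satisfies*

$$C^{-1}D(f,g)\le S(f,g)\le C\,D(f,g).$$

**Theorem 3** *Fix $r$, $s>r$, $q\in(0,\infty)$, $\gamma\in(0,1/2]$, $c_q\ge2^{q+1}$ and a sufficiently large $L$. All constants below depend only on these. Let $k\ge k_0$ and $p\ge(rk)^2$, and suppose that*

$$\delta_n:=\Big(\frac kn\Big)^{\frac{q}{q+2+qr/s}}+\Big(\frac{k\log p}{n}\Big)^{\frac q{q+2}}\le1 .$$

*With infima over all estimators based on $n$ independent samples and suprema over Assumption C,*

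$$\inf_{\hat f}\sup E\,S(f,\hat f)\asymp\delta_n,\qquad\inf_{\hat f}\sup E[\mathcal R(\hat f)-\mathcal R(f)]\asymp\delta_n^{(q+1)/q}.$$

*One estimator attains both rates. With probability at least $1-Cp^{-k}$, its set $\{(i,j):J_{ij}(\hat f)>C_1\delta_n\}$ contains every pair with $J_{ij}(f)\ge C_2\delta_n$ and no pair with $J_{ij}(f)=0$.*

Thresholding therefore finds the active variables and their groups exactly, provided each active variable has strength at least $C_2\delta_n$ and each group is connected by pairs of that strength.

Combining (2) with Theorems 1 and 2 gives a guarantee for arbitrary learning methods.

**Corollary 1** *Let $f,g,\mu$ satisfy the conditions of Theorem 1(ii) or Theorem 2. Suppose that $\rho$ has Bayes rule $\operatorname{sgn}f$ and satisfies (1), and that $\rho_X\ge c_0\mu$ on the variables used by $f$ and $g$, where $c_0>0$. Then, with $C$ depending also on $c_0,q,c_q$,*

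$$S(f,g)\le C\big(\mathcal R(g)-\mathcal R(f)\big)^{q/(q+1)}.$$

These results relate to earlier work as follows.

*1) GroupSAM.* Theorem 1 of [6] bounds the excess risk by order $n^{-\vartheta}$ under its noise, capacity and approximation conditions. Whenever Corollary 1 also applies, the GroupSAM score converges, up to scale, at rate $n^{-\vartheta q/(q+1)}$.

*2) Linear classifiers and additive regression.* For homogeneous halfspaces under isotropic log-concave inputs, disagreement controls the angle between the weight vectors [2]. Theorem 2 is a counterpart for a nonparametric class with unknown groups. The two terms of $\delta_n$ correspond to the estimation and selection terms of sparse additive regression [15].

*3) Techniques.* Lemma 1 uses the self-correction idea of [3] and the stability argument of [11]; related arguments on intervals appear in [7]. Lemma 3 is a variant of the Hoffmann-Jørgensen inequality [9]. Given Theorem 2, the proof of Theorem 3 follows established methods [1, 16].

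**Proof sketches of Theorems 1 and 2**

The central step shows that three independent continuous parts of a score fix a common scale. Two of them can then measure the error in everything else.

**Proposition 1** *Fix $a,\ell>0$. Let $(U_l,V_l)$, $1\le l\le4$, be independent pairs of real random variables. Suppose that the laws of $U_1,U_2,U_3$ dominate $a$ times Lebesgue measure on $[-11\ell,11\ell]$, and that $\Pr\{|U_4|\le\ell/4\}\ge a$. There are $\varepsilon_0,C$, depending only on $a,\ell$, such that the following holds. If*

$$\Pr\Big\{\operatorname{sgn}\sum U_l\ne\operatorname{sgn}\sum V_l\Big\}\le\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0,$$

*then for some $\lambda>0$ and $c_1,c_2\in\mathbb R$,*

$$\Pr\{|\lambda V_l-U_l-c_l|\le C\varepsilon,\ |U_l|\le\ell\}\ge a\ell\quad(l=1,2),\tag{4}$$

$$E\big[\phi\big(\lambda(V_3+V_4)-U_3-U_4+c_1+c_2\big);\ |U_3+U_4|\le\ell/2\big]\le C\varepsilon.\tag{5}$$

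For Theorem 1, a matching argument supplies three variables that both partitions separate. This is where $2r+1$ enters. The scale obtained from these variables could depend on the remaining ones, and a resampling argument shows that it does not.

For Theorem 2, we divide the groups into boundedly many pieces and measure each piece using groups far from it in the interaction graph. Treating a whole piece at once avoids any dependence on $d$.

## 4 Examples

The following examples show the roles of the hypotheses.

**Too few active variables.** Let $A,B$ be disjoint sets of $r\ge2$ variables, with averages $\bar x_A,\bar x_B$. The scores

$$f=e^{\bar x_A}-1-\bar x_B,\qquad g=\bar x_A-\log(1+\bar x_B)$$

have the same sign everywhere, and both satisfy Assumption A. The groups of $f$ are $A$ and singletons, while those of $g$ are $B$ and singletons. This proves the last claim of Theorem 1.

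**A deciding group.** If a component forces a positive label on an open set of its arguments, it can be increased there without changing any prediction. Theorem 1(ii) therefore needs a condition excluding this.

**Unbounded interaction degree.** Let $g=w(X^{(1)})f$, where $w$ takes the values $1$ and $2$ with equal probability. For atomless $f$ we have $D=0$ and $S>0$. Every term of $g$ involves at most two groups, but the first group interacts with all the others.

**No regular groups.** On the uniform cube $\{-1,1\}^d$ with $d$ odd, take $f=d^{-1/2}\sum x_i$ and $g=f+\frac12d^{-1/2}$. Again $D=0$ and $S>0$.

## 5 Conclusion

Under the stated conditions, an accurate group additive classifier must have nearly the correct score, even if it was fitted with a different partition. Labels then suffice to estimate components and groups. The constants in Theorem 1 are not explicit, and the estimator in Theorem 3 uses exhaustive search. We have not addressed efficient computation, or dependence between groups beyond Corollary 1.

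# Supplementary Material

## 1 Technical proofs

We use two operations repeatedly.

*Freezing.* If a nonnegative quantity has mean at most $\varepsilon$, some of the independent variables can be fixed, inside any prescribed set of probability $a$, so that its conditional mean is at most $\varepsilon/a$.

*Flattening.* Suppose that the law of $U$ dominates $a$ times Lebesgue measure on an interval $K$. With auxiliary randomness, there is an event of probability $a|K|$ given which $U$ is uniform on $K$. Conditioning independent pairs on such events preserves their independence. Each conditioning multiplies the disagreement by at most $(a|K|)^{-1}$.

### 1.1 Scale estimate

**Lemma 1** *For each $\kappa>0$ there is $C_\kappa$ with the following property. Let $(U_l,V_l)$, $l=1,2,3$, be independent pairs with $U_l$ uniform on $[-10,10]$. Suppose that the signs of $\sum U_l$ and $\sum V_l$ differ with probability at most $\varepsilon\in(0,1/C_\kappa]$. Then there are $\lambda>0$ and $c_1,c_2,c_3$ such that*

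$$\Pr\{|\lambda V_l-U_l-c_l|>C_\kappa\varepsilon,\ |U_l|\le1\}\le\kappa\quad(l=1,2,3).$$

**Proof.** Take $K$ large in terms of $\kappa$, and then $\varepsilon$ small in terms of $K$.

*Step 1: monotone rearrangement.* By the randomized quantile transform, $V_l=\alpha_l(U_l^*)$ with $\alpha_l$ nondecreasing and $U_l^*$ uniform on $(-10,10)$. The events $\{U_1^*\ge t\}$ and $\{V_1\ge y\}$ are nested, and the first has the same probability as $\{U_1\ge t\}$. Therefore

$$\Pr(\{U_1\ge t\}\triangle\{U_1^*\ge t\})\le2\Pr(\{U_1\ge t\}\triangle\{V_1\ge y\}).$$

Average over $(t,y)=-(U_2+U_3,V_2+V_3)$. The density of $t$ is at least $1/40$ on $[-10,10]$, so $E|U_1-U_1^*|\le80\varepsilon$. The same holds for $l=2,3$.

The sum of two coordinates has density at most $1/20$. Replacing each $U_l$ by $U_l^*$ in turn thus costs at most $4\varepsilon$ in disagreement. Consequently the set

$$N=\Big\{u\in(-10,10)^3:\operatorname{sgn}\sum u_l\ne\operatorname{sgn}\sum\alpha_l(u_l)\Big\}$$

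has volume $O(\varepsilon)$.

*Step 2: an approximate functional equation.* Put $\delta=K\varepsilon\le1$, $\omega=\alpha_3(7)-\alpha_3(-7)$ and $e=K\delta\omega$. For $(u,v)\in[-3,3]^2$ let $w=-u-v$. Unless

$$\alpha_3(w-\delta)<-\alpha_1(u)-\alpha_2(v)\le\alpha_3(w+\delta),$$

monotonicity puts a segment of length $\delta$ over $(u,v)$ inside $N$. This happens on a set of area $O(1/K)$. Also, the integral of $\alpha_3(w+\delta)-\alpha_3(w-\delta)$ over the square is at most $12\delta\omega$. By Markov's inequality,

$$|\alpha_1(u)+\alpha_2(v)+\alpha_3(-u-v)|\le e\tag{6}$$

outside a subset of the square of area at most $\beta=O(1/K)$.

*Step 3: linearity.* Let $u,v$ be independent and uniform on $[-3,-2]$. For $h\in[0,5]$ put

$$A_h=\alpha_1(u+h)-\alpha_1(u),\qquad B_h=\alpha_2(v+h)-\alpha_2(v).$$

Applying (6) at $(u+h,v)$ and $(u,v+h)$ gives $\Pr\{|A_h-B_h|>2e\}\le2\beta$. Let $m(h)\ge0$ be a median of $A_h$. By independence,

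$$\Pr\{|B_h-m(h)|>2e\}\le4\beta,\qquad\Pr\{|A_h-m(h)|>4e\}\le6\beta.\tag{7}$$

If $h+h'\le5$, applying (6) at $(u+h+h',v)$ and $(u+h,v+h')$ gives $|A_{h+h'}-A_h-B_{h'}|\le2e$ except with probability $2\beta$. Since $18\beta<1$, it follows that

$$|m(h+h')-m(h)-m(h')|\le12e .$$

Put $\nu=m(5)/5$, $F(h)=m(h)-\nu h$ and $F^*=\sup|F|<\infty$. For $h\le5/2$ we have $|F(h)|\le F^*/2+6e$. For $h>5/2$ we have $|F(h)|\le|F(5-h)|+12e$. Hence $F^*\le36e$. By (7) and Fubini's theorem, we can fix $u$ and $v$ to obtain constants $a_1,a_2$ with

$$|\alpha_l(t)-\nu t-a_l|\le40e\quad(l=1,2)\tag{8}$$

for $t\in[-2,2]$ outside a set of length $O(\beta)$.

*Step 4: the slope controls $\omega$.* No point of $[-9,9]^3$ with $|\sum u_l|\ge1/2$ lies in $N$, since monotonicity would then put a cube of side $1/6$ inside $N$. For $w\in[-7,6]$, apply this to $(1,-\frac12-w,w)$ and $(-1,-\frac12-w,w+1)$. We get

$$\alpha_3(w+1)-\alpha_3(w)<\alpha_1(1)-\alpha_1(-1).$$

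Using (8) at one point of $[-2,-1]$ and one of $[1,2]$ bounds the right side by $4\nu+80e$. Summing over $w=-7,\dots,6$ gives $\omega<56\nu+1120K^2\varepsilon\omega$. For small $\varepsilon$ this yields $\omega<112\nu$. Thus $\nu>0$ and $e/\nu=O(K^2\varepsilon)$.

Exchanging indices $2$ and $3$ gives a slope $\nu'$ for $l=1,3$. Comparing the two versions of (8) for $\alpha_1$, at common good points in $[-2,-1]$ and $[1,2]$, gives $\nu'/\nu=1+O(K^2\varepsilon)$. So $\lambda=1/\nu$ serves all three indices. Finally, $\Pr\{|U_l-U_l^*|>K\varepsilon\}\le80/K$, which transfers the conclusion from $U_l^*$ to $U_l$. $\square$

**Lemma 2** *Let $(U_1,V_1)$, $(U_2,V_2)$, $(T,Z)$ be independent pairs, with $U_1,U_2$ uniform on $[-1,1]$. Let $\lambda>0$, and suppose that $\Pr\{|\lambda V_l-U_l-c_l|>e\}\le1/8$ for $l=1,2$. If the signs of $U_1+U_2+T$ and $V_1+V_2+Z$ differ with probability at most $\varepsilon$, then*

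$$E[\phi(\lambda Z-T+c_1+c_2);\ |T|\le1/2]\le16\varepsilon+4e .$$

**Proof.** On the event $|\lambda V_l-U_l-c_l|\le e$, the variable $U_l$ has subdensity $\psi_l/2$, where $0\le\psi_l\le1$ and $\int_{-1}^1(1-\psi_l)\le1/4$. On the intersection of these two events, $U_1+U_2$ therefore has subdensity at least $\frac14(1-\frac14-\frac14)=\frac18$ throughout $[-1,1]$.

Condition on $(T,Z)$ with $|T|\le1/2$, and put $H=\lambda Z-T+c_1+c_2$. If $H>2e$, the signs differ on that intersection whenever

$$-\min\{1/2,H-2e\}<U_1+U_2+T<0 .$$

The case $H<-2e$ is symmetric. Hence $8\varepsilon\ge E[\min\{1/2,|H|\}-2e;\ |T|\le1/2]$, which implies the claim. $\square$

**Proof of Proposition 1.** Rescale so that $\ell=1$. Freeze the fourth pair at $(t,z)$ with $|t|\le1/4$. Flatten $U_1$, $U_2$ and $U_3+t$ on $[-10,10]$, and apply Lemma 1 with $\kappa=1/80$. After further conditioning on $|U_1|,|U_2|\le1$, the first two pairs satisfy the hypothesis of Lemma 2 with $e=O(\varepsilon)$. This gives (4). Applying Lemma 2 to $(T,Z)=(U_3+U_4,V_3+V_4)$, under its original law, gives (5). $\square$

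### 1.2 Proof of Theorem 1

**Part (i).** Suppose that $g_n$ is $Q_n$-additive, with blocks of size at most $r$, and that $D(f,g_n)\to0$. The inactive variables and their laws may vary with $n$. Pass to a subsequence on which $Q_n$ induces a fixed partition $Q$ of $I$. It suffices to prove that $f$ is $Q$-additive.

*Three separated variables.* Form a bipartite multigraph whose vertices are the true groups and the blocks of $Q$. Each $i\in I$ is an edge joining the two blocks that contain it. All degrees are at most $r$ and there are more than $2r$ edges, so no two vertices cover the edges. By König's theorem, the maximum matching and the minimum vertex cover have equal size. Hence there are $i_1,i_2,i_3$ lying in distinct true groups $A_1,A_2,A_3$ and in distinct blocks $B_1,B_2,B_3$ of $Q_n$.

There is an interior zero $x^\circ$ of $f$ at which all three derivatives $\partial_{i_l}f$ are nonzero. To see this, note that $\{\partial_{i_l}f_{A_l}\ne0\}$ is open and dense in the open cube. Its image under $f_{A_l}$ is therefore open and dense in the range of $f_{A_l}$. Since $f$ takes both strict signs, we can fix the other groups at interior points so that $f=0$ is solved by interior values of the three ranges. Perturb these values, keeping their sum, into the three open dense sets.

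*A scale on each slice.* Write $x=(t,z)$ with $t=(x_{i_1},x_{i_2},x_{i_3})$. For fixed $z$, both $f$ and $g_n$ are additive in $t$. Write $f=\sum U_l(t_l;z)$, normalized by $U_l(t_l^\circ;z)=f(t^\circ,z)/3$.

Choose a small $\ell>0$ and then a sufficiently small box $\mathcal B$ around $x^\circ$, restricting only the active variables. On every slice through $\mathcal B$, the map $t_l\mapsto U_l$ sends an interval onto $[-10\ell,10\ell]$, with derivative uniformly bounded above and away from zero in absolute value. Moreover, $|U_l|\le\ell$ on $\mathcal B$. The law of $t_l$ that makes $U_l$ uniform on $[-10\ell,10\ell]$ has bounded density, and this density is bounded below on $\mathcal B$.

The disagreement on the slice tends to zero in probability over $z$. Lemma 1, with $\kappa\to0$ slowly, gives on most slices a scale $\lambda$ and constants $c_l$ for which all three errors tend to zero in probability on $\{|U_l|\le\ell\}$. Also $\sum c_l\to0$, since otherwise the signs would differ with probability bounded below.

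Now draw $X,X'$ independently from $\mu$ conditioned on $\mathcal B$, and put $\varrho_l=\Delta_{i_l}g_n/\Delta_{i_l}f$. The denominator is almost surely nonzero, and its law does not depend on $n$. The conclusions on the slices give

$$\varrho_l/\varrho_1\to1,\qquad g_n(X)/\varrho_1-f(X)\to0\qquad\text{in probability.}\tag{9}$$

*The scale is constant.* The ratio $\varrho_l$ depends only on the pairs $(X_i,X_i')$ with $i\in A_l\cup B_l$. No index belongs to all three of these sets. Split the indices into three classes so that class $l$ avoids $A_l\cup B_l$.

Resampling class $l$ leaves $\varrho_l$ unchanged. By (9), it changes $\varrho_1$ by a factor tending to $1$ in probability. After all three classes are resampled, we see that the ratio of $\varrho_1$ to an independent copy tends to $1$. Freezing that copy gives constants $\lambda_n$ with $\lambda_ng_n\to f$ in probability on $\mathcal B$.

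If $i,j\in I$ lie in different blocks of $Q$, then $\Delta_i\Delta_jg_n=0$. Hence $\Delta_i\Delta_jf=0$ on $\mathcal B$, and $\partial_i\partial_jf\equiv0$ by analyticity. This proves (i).

**Part (ii).** If the claim fails, there are $g_n\in\mathcal A_r$ and $\varepsilon_n>0$ with $D(f,g_n)\le\varepsilon_n$ and $S(f,g_n)/\varepsilon_n\to\infty$. In particular, $\varepsilon_n\to0$. Pass to a subsequence with a fixed induced partition of $I$. It has $d\ge3$ blocks, and $f$ is additive over it by (i). Merge the entirely inactive blocks into the first block. Then

$$f=\sum_{j=1}^dU_j,\qquad g_n=\sum_{j=1}^dV_j,$$

where the pairs are independent and each $U_j$ is a fixed nonconstant analytic function.

The law of $U_j$ is atomless, and its support is a compact interval $K_j$. It dominates a positive multiple of Lebesgue measure on each compact interval $K\subset\operatorname{int}K_j$. Indeed, take a thin tube of parallel segments in the cube along each of which $U_j$ crosses $K$, and use the Lipschitz property and Fubini's theorem.

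Since no block decides the label, every $u_j\in K_j$ extends to a vector satisfying

$$\sum_lu_l=0,\qquad u_l\in\operatorname{int}K_l\quad(l\ne j).\tag{10}$$

Say that a positive sequence $(\lambda_n)$ *calibrates $j$ on $K$* if, for some constants $c_{j,n}$,

$$E[\phi(\lambda_nV_j-U_j-c_{j,n});\ U_j\in K]=O(\varepsilon_n).$$

*Gluing.* Suppose that $\lambda_nV_j-U_j-c_n$ and $\lambda_n'V_j-U_j-c_n'$ are both $O(\varepsilon_n)$ on an event of probability bounded below. The law of $U_j$ is fixed and atomless, so this event contains two outcomes whose $U_j$-values are separated by a constant. Subtracting at these outcomes gives

$$\lambda_n/\lambda_n'=1+O(\varepsilon_n),\qquad c_n-(\lambda_n/\lambda_n')c_n'=O(\varepsilon_n).\tag{11}$$

Because $U_j$ is bounded, multiplying a scale by $1+O(\varepsilon_n)$ preserves calibration. By Markov's inequality and (11), calibrations on intervals whose interiors overlap therefore extend to their union.

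*Interior values.* Let $u_j$ be interior, and extend it as in (10). Choose any two other blocks $l,m$. Apply Proposition 1, with small $\ell$, to $U_l-u_l$, $U_m-u_m$, $U_j-u_j$ and the sum of the remaining shifted terms. Freezing the fourth pair in (5) calibrates $j$ near $u_j$.

By gluing, one sequence calibrates $j$ on every compact subinterval of $\operatorname{int}K_j$. By (4) and (11), the sequences for $j$ and $l$ agree up to a factor $1+O(\varepsilon_n)$. Hence a single sequence $(\lambda_n)$ serves all blocks.

*Endpoints.* Now take any $u_j\in K_j$, extend it by (10), and choose $l,m\ne j$. Flatten $U_l,U_m$ on intervals of small radius $\ell$ around $u_l,u_m$. Their calibration and Markov's inequality give the hypothesis of Lemma 2 with $e=O(\varepsilon_n)$. With $T,Z$ the sums over all other blocks, we obtain

$$E[\phi(\lambda_nZ-T+c_{l,n}+c_{m,n});\ |T+u_l+u_m|\le\ell/2]=O(\varepsilon_n).\tag{12}$$

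Freezing all these blocks except $j$ calibrates $j$ on a relative neighborhood of $u_j$. By compactness and gluing, every $j$ is calibrated on all of $K_j$. Substituting in (12) gives $\sum_jc_{j,n}=O(\varepsilon_n)$. Therefore $\|\lambda_ng_n-f\|_\phi=O(\varepsilon_n)$, a contradiction.

Sharpness was proved in Section 4. $\square$

### 1.3 Proof of Theorem 2

The next lemma removes the restriction to an event in (5) without a loss in the dimension.

**Lemma 3** *Let $(\omega_j)$ be a finite nonempty independent family, let each $\xi_j=\xi_j(\omega_j)$ be symmetric, and put $\Sigma=\sum\xi_j$. If an event $G$ satisfies $\Pr(G^c\mid\omega_j)\le1/100$ almost surely for every $j$, then*

$$\|\Sigma\|_\phi\le150\,E[\phi(\Sigma);G].$$

**Proof.** Let $e>0$ bound the expectation on the right. We may assume that $t=100e<1$. Then $\Pr\{|\Sigma|>t\}\le1/50$. Put $\Sigma'=\sum\xi_j1_{\{|\xi_j|\le t\}}$. By Lévy's inequality and symmetry, both $\Pr\{\max|\xi_j|>t\}$ and $\Pr\{|\Sigma'|>t\}$ are at most $2\Pr\{|\Sigma|>t\}\le1/25$.

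Let $v=E\Sigma'^2$, so that $E\Sigma'^4\le3v^2+t^2v$. If $v\ge2t^2$, the Paley–Zygmund inequality gives $\Pr\{|\Sigma'|>t\}\ge1/14$, a contradiction. Thus $E|\Sigma'|\le\sqrt2\,t$.

Let $F_j$ be the event that $|\xi_i|\le t$ for all $i\ne j$ and $\xi_j\sum_{i\ne j}\xi_i\ge0$. Then

$$\Pr(F_j\cap G\mid\omega_j)\ge\tfrac{12}{25}-\tfrac1{100}>\tfrac13 .$$

The events $F_j\cap\{|\xi_j|>t\}$ are disjoint, and on each of them $\phi(\Sigma)\ge\phi(\xi_j)$. Hence $\sum_jE[\phi(\xi_j);|\xi_j|>t]\le3e$. Adding the two bounds proves the lemma. $\square$

**Lemma 4** *Fix $v,\gamma>0$. Consider sums of independent centered variables that are bounded by $\tau$, satisfy (3), and have total variance $w\in[v,1]$. As $\tau\to0$, these sums have densities whose supremum distance from the $N(0,w)$ density tends to zero uniformly.*

**Proof.** By concavity of the logarithm and Bernoulli's inequality, once $\gamma v\ge\tau^2$ the characteristic function has modulus at most

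$$(1+\tau^2t^2)^{-\gamma v/\tau^2}\le(1+\gamma vt^2)^{-1}.$$

Along any sequence with $\tau\to0$ and $w$ convergent, apply Lindeberg's theorem, dominated convergence and Fourier inversion. $\square$

**Proof of Theorem 2.** Join two groups if they share a term of $g$. Put

$$N=1+b^2,\qquad v=1/(34N),\qquad\ell=4(M+10).$$

Choose $\tau_0$ so that $N\tau_0^2\le1/16$ and $(b+1)\tau_0\le1$. By Lemma 4, we can also require that every sum of regular components with variance at least $v$ has density at most $C$ everywhere and at least $a$ on $[-11\ell,11\ell]$. Here $a\in(0,1/2]$ and all subsequent constants depend only on $b,M$.

*Step 1: division into pieces.* A ball of radius two contains at most $N$ groups. Color the groups with $N$ colors so that groups of equal color are at distance at least three.

Give each group a weight equal to the total variance in its ball of radius two. Each weight is at most $1/16$, and the weights sum to at most $N$. Greedily divide the color classes into pieces $T_1,\dots,T_m$ of weight at most $1/8$, with $m\le17N$. Number them so that the regular groups of $T_1$ have variance at least $v$.

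For each $i$, the regular groups at distance at least three from $T_1\cup T_i$ have variance at least $1/4$. Those of some one color have variance at least $1/(4N)$. Split them into families $W_1,W_2,W_3$, each of variance at least $v$. These families depend on $i$.

*Step 2: disagreement is bounded by score error.* Let $h=\lambda g-f$ with $\lambda>0$. Replacing the pieces successively by their copies in $X'$ gives

$$h(X)=h(X')+\zeta_1+\dots+\zeta_m,\tag{13}$$

where $\zeta_i$ has the law of $\Delta_{T_i}h$. Each summand $\zeta$ on the right does not depend on the $X$-coordinates of some family $W_1$. Conditioning on everything else and using the density bound gives

$$\Pr\{|f(X)|\le(m+1)|\zeta|\}\le C\|\zeta\|_\phi\le2C\|h\|_\phi .$$

Disagreement implies $|f|\le|h|$. A union bound therefore gives

$$D(f,g)\le C\|\lambda g-f\|_\phi.\tag{14}$$

This step did not use the bound on $\theta$.

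*Step 3: measuring a piece.* Let $\varepsilon>0$ with $D(f,g)\le\varepsilon$. We may assume that $\varepsilon$ is small, since $S\le1$. Fix $i$, and freeze all neighbors of $W_1\cup W_2\cup W_3$. By Chebyshev's inequality, we can do so with their total contribution to $f$ at most $2$ in absolute value and with conditional disagreement at most $2\varepsilon$.

The frozen scores are sums of four independent pairs $(U_l,V_l)$. For $l\le3$, $U_l$ is the sum of the components in $W_l$. The fourth pair collects everything else. Since $|EU_4|\le M+2$ and $\operatorname{Var}U_4\le1$, Proposition 1 applies. Call its scale $\lambda_i$, and put $h=\lambda_ig-f$.

Let $T$ be $T_1$ or $T_i$. The closed neighborhoods of its groups are pairwise disjoint, and they avoid both the families $W_l$ and the frozen groups. Thus

$$\Delta_Th=\sum_{j\in T}\xi_j,$$

where $\xi_j$ is the change in $h$ on resampling group $j$. The law of this sum is unaffected by the freezing. Each $\xi_j$ is symmetric and is a function of $\omega_j$, which consists of the closed neighborhood of $j$ in $X$ together with $X'^{(j)}$. The $\omega_j$ are independent.

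Let $G$ be the event that $|U_3+U_4|\le\ell/2$ both before and after resampling $T$. Applying (5) twice gives $E[\phi(\Delta_Th);G]\le C\varepsilon$. Given $\omega_j$, each version of $U_3+U_4$ has variance at most $1$ and mean of absolute value at most $M+3$. Hence $\Pr(G^c\mid\omega_j)\le2/17^2<1/100$. Lemma 3 yields

$$\|\Delta_T(\lambda_ig-f)\|_\phi\le C\varepsilon\qquad(T=T_1,T_i).\tag{15}$$

*Step 4: a common scale.* The variable $\Delta_{T_1}f$ has bounded density, so $|\Delta_{T_1}f|\ge c$ with probability at least $1/2$. By (15) and Markov's inequality, at some such outcome both $\lambda_i\Delta_{T_1}g$ and $\lambda_1\Delta_{T_1}g$ equal $\Delta_{T_1}f+O(\varepsilon)$. Therefore $\lambda_1/\lambda_i=1+O(\varepsilon)$. Since $E|\Delta_{T_i}f|\le\sqrt2$, (15) holds for every piece with the scale $\lambda_1$.

Use (13) and freeze $X'$. This gives a constant $t$ with $\|\lambda_1g-f-t\|_\phi\le C\varepsilon$. By (14), $D(f+t,g)\le C\varepsilon$, and hence $D(f,f+t)\le C\varepsilon$.

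The regular part of $f$ has density at least $a$ on $[-11\ell,11\ell]$. The remainder has absolute value at most $M+2$ with probability at least $3/4$. So $f$ has density at least $a/2$ on $[-1,1]$, which forces $\phi(t)\le C\varepsilon$. Thus $S(f,g)\le C\varepsilon$. Letting $\varepsilon\downarrow D(f,g)$ completes the proof. $\square$

### 1.4 Proof of Theorem 3

Let $\mathcal F$ be the class of scores in Assumption C. Choose $k_0$ so large that Theorem 2 applies with $b=r(r-1)$. Put $\kappa=1+1/q$ and $\alpha=r/s<1$.

**Upper bound.** Write $\delta=\delta_n$. Then

$$k/n\le\delta^{2\kappa-1+\alpha},\qquad k\log p/n\le\delta^{2\kappa-1}.$$

A fixed $C^s$ ball on $[0,1]^r$ has supremum-norm entropy $O(t^{-\alpha})$ at radius $t$ [12]. Suppose that two members of $\mathcal F$ have the same groups, and that their intercepts and their rescaled components $\sqrt kf_j$ are within $t$ of each other. By orthogonality, their $L^2$ distance is at most $\sqrt2\,t$. By (14), their disagreement is $O(t)$.

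There are at most $(p+1)^{rk}$ choices of groups. Hence $\mathcal F$ contains $D$-nets $\mathcal N_j$ of radius $t_j=2^{-j}\delta$ with

$$\log|\mathcal N_j|\le Ck(t_j^{-\alpha}+\log p)\le H_j:=C'n\delta^{2\kappa-1}2^{j\alpha}.$$

Let $j_*\ge0$ be least with $t_{j_*}\le\delta^\kappa$. Define $\hat f$ as a minimizer of the empirical misclassification error $\mathcal R_{\mathbf z}$ over $\mathcal N_{j_*}$.

Put $Z(g)=(\mathcal R-\mathcal R_{\mathbf z})(g)-(\mathcal R-\mathcal R_{\mathbf z})(f)$. For fixed $g,g'$, Bernstein's inequality gives

$$|Z(g)-Z(g')|\le C\big(\sqrt{D(g,g')x/n}+x/n\big)$$

with probability at least $1-2e^{-x}$. Apply this with $x=3H_j$ on $\mathcal N_{j-1}\times\mathcal N_j$ for $0\le j\le j_*$, where $\mathcal N_{-1}=\{f\}$. The total failure probability is at most $Ce^{-H_0}$. Since $H_0\ge\max\{k\log p,\delta^{-\alpha}\}$, this is at most $C\min\{p^{-k},\delta^\kappa\}$.

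Chain each $g\in\mathcal N_{j_*}$ through its nearest points in the nets. We have

$$\sum_j\sqrt{t_jH_j/n}\le C\delta^\kappa,\qquad\sum_{j\le j_*}H_j/n\le C\delta^{2\kappa-1}2^{j_*}\le C\delta^\kappa .$$

Therefore $|Z(g)|\le C\big(\delta^\kappa+\sqrt{D(f,g)\delta^{2\kappa-1}}\big)$. Comparing $\hat f$ with the net point nearest to $f$, and using (2), gives

$$cD(f,\hat f)^\kappa\le\mathcal R(\hat f)-\mathcal R(f)\le C\Big(\delta^\kappa+\sqrt{D(f,\hat f)\delta^{2\kappa-1}}\Big).$$

Thus $D(f,\hat f)\le C\delta$, and the excess risk is at most $C\delta^\kappa$. Theorem 2 gives $S(f,\hat f)\le C\delta$. Both losses are at most $1$, so the bounds also hold in expectation.

**Group recovery.** On the same event, choose $\lambda$ with $\|\lambda\hat f-f\|_\phi\le C\delta$. We may assume that $\delta$ is small, since otherwise large $C_1,C_2$ make the claim trivial.

Both scores have bounded densities and second moments at most $2$. So $|f|,|\hat f|\in[c,C]$ with probability at least $1/2$, and Markov's inequality forces $\lambda\asymp1$. It follows that, for all $i,j$,

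$$J_{ij}(\hat f)\le C(J_{ij}(f)+\delta),\qquad J_{ij}(f)\le C(J_{ij}(\hat f)+\delta).$$

Choosing $C_1$ and then $C_2$ large proves the claim.

**Lower bound.** Let $k_1=\lceil k/2\rceil$, $k_2=k-k_1$ and

$$f_0=\sqrt{12/k_1}\sum_{i\le k_1}(x_i-\tfrac12).$$

Its components are regular. By Lemma 4, for large $k_0$ its density is at most $1$ everywhere and at least $1/5$ on $[-1,1]$. For small $\delta>0$, we build two families $(h_\omega)_{\omega\in\Omega}$ on the remaining variables.

*Unknown shapes.* Fix $k_2$ disjoint groups of size $r$. Let $\psi$ be a nonzero smooth function of mean zero supported in $(0,1)^r$. With $m=\lfloor\delta^{-1/s}\rfloor$, put

$$h_\omega=\frac\delta{\sqrt k}\sum_{j\le k_2}\ \sum_{u\in\{0,\dots,m-1\}^r}\omega_{j,u}\,\psi(mx_{A_j}-u).$$

The Varshamov–Gilbert bound gives a set $\Omega$ of sign vectors, any two differing in at least one eighth of their entries, with $\log|\Omega|\ge ck\delta^{-\alpha}$.

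*Unknown variables.* Take $k_2$ disjoint batches of $m=\lfloor\sqrt p\rfloor$ variables. Let $\omega_j$ select one variable from batch $j$, and put

$$h_\omega=\frac\delta{\sqrt k}\sum_{j\le k_2}(x_{\omega_j}-\tfrac12).$$

A Hamming ball of radius $k_2/2$ has at most $2^{k_2}m^{k_2/2}$ points. Greedy selection therefore gives a set $\Omega$ with pairwise distances at least $k_2/2$ and $\log|\Omega|\ge ck\log p$.

In either family, $f_\omega=(f_0+h_\omega)/\sqrt{1+Eh_\omega^2}$ belongs to $\mathcal F$. Both $h_\omega$ and $h_\omega-h_{\omega'}$ are sums of $k_2$ independent centered terms bounded by $C\delta/\sqrt k$. Their absolute moments of each fixed order $u$ are thus $O(\delta^u)$. Also, $E(h_\omega-h_{\omega'})^2\ge c\delta^2$ for $\omega\ne\omega'$. Since $f_0$ is independent of these perturbations, the Paley–Zygmund and Chebyshev inequalities give

$$D(f_\omega,f_{\omega'})\ge\tfrac15E\big[|h_\omega-h_{\omega'}|;\ |h_\omega|,|h_{\omega'}|\le1\big]\ge c\delta.\tag{16}$$

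Define $\rho_\omega$ by $E[Y|X]=\frac12\phi(f_0)^{1/q}\operatorname{sgn}f_\omega$, and define $\rho_0$ in the same way with $f_0$ in place of $f_\omega$. Condition (1) holds with constant $2^{q+1}$. The two conditional laws differ only where $|f_0|\le|h_\omega|$, so

$$\mathrm{KL}(\rho_\omega\|\rho_0)\le CE\big[|f_0|^{2/q};\ |f_0|\le|h_\omega|\big]\le C\delta^{2\kappa-1}.$$

For each family, take $\delta$ to be a small constant multiple of the corresponding term of $\delta_n$. Then $n\,\mathrm{KL}(\rho_\omega\|\rho_0)\le\frac14\log|\Omega|$ and $|\Omega|\ge16$. By Fano's inequality, every rule for identifying $\omega$ errs with average probability at least $1/2$.

By (16), for small $c'$ any score $g$ has $D(f_\omega,g)<c'\delta$ for at most one $\omega$. The same holds for $S$. Indeed, suppose that $\lambda g$ and $\lambda'g$ are within $c'\delta$ of $f_\omega$ and $f_{\omega'}$ respectively, with $\lambda\le\lambda'$. Then $\|(\lambda/\lambda')f_{\omega'}-f_\omega\|_\phi<2c'\delta$, which contradicts (14) and (16).

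Every estimator therefore has worst-case expected score error at least $c\delta$. By (2), it also has worst-case expected excess risk at least $c\delta^\kappa$. Taking the larger of the two choices of $\delta$ proves both lower bounds. $\square$
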